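\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\calN{\mathcal{N}}
\def\calV{\mathcal{V}}
\def\calB{\mathcal{B}}
\def\calH{\mathcal{H}}
\def\bk{{\bm\kappa}}
\def\bb{{\bm\beta}}
\def\bi{{\bm i}}
\def\bj{{\bm j}}
\def\bt{{\bm t}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\COST{{\rm COST}}
\def\ADD{{\rm ADD}}
\def\MUL{{\rm MUL}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lev}{lev}

\title[Asymptotically optimal evaluation of ACE]{Atomic Cluster Expansion:
Asymptotically Optimal Evaluation from Order Four Onwards}
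\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The {\em Atomic Cluster Expansion} (ACE) writes a site energy as an ${\rm O}(3)$-invariant polynomial in the projections of a neighbour density. At fixed correlation order and total degree $D$, the established recursive scheme spends of the order of $D^2$ operations on each of the $P$ free parameters. We prove that, if the maximal order is at least four, every linear ACE potential can be evaluated from the projections with $(1+o(1))P$ multiply--adds as $D\to\infty$, uniformly in the order. Almost every potential needs at least $P-1$. The main step is a result on tensor rank: for $\alpha<2/7$, the product of a real $p\times p^\alpha$ and a real $p^\alpha\times p$ matrix has rank $(1+o(1))p^2$. At order two, a cost proportional to $P$ would force the exponent of matrix multiplication to equal $2$; order three remains open. The results are asymptotic and assume exact arithmetic and free preprocessing of the parameters.
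\end{abstract}

\maketitle

\section{Introduction}
Imposing a symmetry on a polynomial model reduces the number of its parameters. It is much less clear whether the work needed to evaluate the model falls in the same proportion. For a non-commutative group each invariant is a long sum of monomials, and an algorithm that visits these monomials pays for many more coefficients than the model has parameters.

The question matters for interatomic potentials, which are fitted once and then evaluated a very large number of times. Invariant polynomials underlie the power spectrum and bispectrum~\cite{BKC}, the moment tensor potentials~\cite{Shapeev} and the Atomic Cluster Expansion (ACE) of Drautz~\cite{Drautz}. Dusson et al.~\cite{ACE} constructed a complete ACE basis and proposed to evaluate a potential through a graph in which each correlation $A_{\bm{nlm}}$ is the product of two earlier ones. They left the optimal evaluation complexity open~\cite[\S~4.3]{ACE}.

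Kaliuzhnyi and Ortner~\cite{KO} proved that, at fixed order and large degree, this graph needs only a negligible proportion of auxiliary nodes. The scheme is therefore asymptotically optimal among those that compute every correlation. However, at order $\calN$ and total degree $D$ there are $\Theta(D^{3\calN-1})$ correlations and only $P=\Theta(D^{3\calN-3})$ parameters. Recursions for covariant features~\cite{NICE} avoid the correlations, but finish with one scalar product for each invariant, typically of length proportional to $D$. More recent work accelerates the individual Clebsch--Gordan products~\cite{Xie,BLD}.

In the present paper we determine the cost asymptotically, including the constant, for total-degree spaces of any maximal order $\calN\ge4$. Theorem~\ref{th:main} states that every potential can be evaluated from the density projections with $(1+o(1))P$ multiply--adds as $D\to\infty$, uniformly in $\calN$. A variant, which uses more additions, needs only $(\frac12+o(1))P$ multiplications. Both constants are optimal, by a classical counting argument that we recall in \S~\ref{sec:pot}. In \S~\ref{sec:ext} we treat gradients and show that a cost $O(P)$ at order two would imply that the exponent of matrix multiplication is $2$.

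The algorithms, given in \S~\ref{sec:eval}, cut each invariant into two halves. The basis functions then become entries of products of a $p\times k$ with a $k\times p$ matrix, where $k\ll p$. The hardest case is $\calN=4$, with $k\approx p^{1/4}$. Brockett and Dobkin~\cite{BD} showed that such a product has rank $p^2+o(p^2)$ if $k$ is of logarithmic size. Coppersmith obtained $O(p^2\log^2p)$ for $k\le p^{0.172}$~\cite{Cop82} and $p^{2+o(1)}$ for $k\le p^{0.294}$~\cite{Cop97}; the latter exponent was raised to $0.321$ in~\cite{VXXZ}. These results would leave an unbounded factor in our estimate. In \S~\ref{sec:thin} we prove that the rank is $(1+o(1))p^2$ for $k=p^\alpha$ and every $\alpha<2/7$. To our knowledge this is new, and it may be of independent interest. The origin of each ingredient is indicated where it is used.

We stress that these are results in algebraic complexity. They assume exact arithmetic, do not charge for work done once after the fit, and take effect only at degrees far beyond those used in simulations. No practical speed-up is claimed.

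\subsection{Notation}
The following conventions apply throughout.
\begin{itemize}
\item $[p]=\{1,\dots,p\}$, and $\#X$ is the cardinality of $X$.
\item $F\cdot G$ and $\|F\|$ are the Euclidean scalar product and norm.
\item $|\gamma|$ is the sum of the entries of a non-negative vector $\gamma$.
\item $\<p,k,q\>$ is the bilinear map that multiplies a real $p\times k$ by a real $k\times q$ matrix.
\item $K\odot T$ is the direct sum of $K$ copies of a bilinear map $T$.
\end{itemize}

\section{Site Potentials}
\label{sec:pot}

\subsection{Potential spaces}
The inputs of an ACE model are the projections
\[
  A_{nlm}=\sum_j R_n(|\bm r_j|)\,Y_l^m(\bm r_j/|\bm r_j|)
\]
of an atomic neighbourhood $\{\bm r_j\}$, where $(R_n)$ is a radial basis. We use real spherical harmonics and treat the $A_{nlm}$ as independent real variables. A pair $\kappa=(n,l)$ is called a {\em channel}. Rotations act irreducibly and orthogonally on $A_\kappa=(A_{nlm})_m\in\R^{2l+1}$, and the point reflection multiplies $A_\kappa$ by $(-1)^l$.

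The {\em multidegree} of a monomial $\prod_{i=1}^NA_{n_il_im_i}$ is the multiset $\bk$ of its channels, and its {\em order} is $N$.

\begin{assumption}\label{as:deg}
Radial indices start at $n=1$, and the degree of a monomial is $\sum_i(n_i+\lambda l_i)$ for a fixed integer $\lambda\ge1$. All constants may depend on $\lambda$.
\end{assumption}

The usual total degree has $\lambda=1$, and the tests in~\cite{ACE} use $\lambda=2$. Let $\calV=\calV(\calN,D)$ be the space of ${\rm O}(3)$-invariant real polynomials whose monomials have order at most $\calN$ and degree at most $D$, and let
\[
  P:=\dim\calV .
\]
This is the real form of the space spanned by the constants and the corresponding basis functions $B_{\bm{nl}i}$ of~\cite{ACE}. For $\calN\ge D$ the restriction on the order is void.

\subsection{Covariants}
A {\em covariant of type $L$} is an ${\rm SO}(3)$-equivariant polynomial map with values in the irreducible representation $\R^{2L+1}$. A covariant of type $0$ and fixed multidegree is ${\rm O}(3)$-invariant if $\sum l_i$ is even, and changes sign under point reflection otherwise. For covariants $F,F'$ of types $L,L'$ and $|L-L'|\le L''\le L+L'$, we write $[F,F']_{L''}$ for the real Clebsch--Gordan product of type $L''$. Up to normalisation, $[F,F']_0=F\cdot F'$. If all types are $O(D)$, one such product takes $O(D^3)$ operations.

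\begin{lemma}\label{th:couple}
Let $F$ and $F'$ run through bases of the covariants, of all types, with multidegrees $\bk$ and $\bk'$. Then the products $[F,F']_{L''}$ span the covariants of multidegree $\bk\cup\bk'$. They form a basis if $\bk$ and $\bk'$ have no channel in common.
\end{lemma}
\begin{proof}
A basis of covariants amounts to a decomposition of the space ${\rm Pol}_\bk$ of polynomials of multidegree $\bk$ into irreducible representations. The Clebsch--Gordan products decompose ${\rm Pol}_\bk\otimes{\rm Pol}_{\bk'}$. Multiplication maps this space equivariantly onto ${\rm Pol}_{\bk\cup\bk'}$, and bijectively if no channel is shared.
\end{proof}

A {\em chain} on a tuple $(\kappa_1,\dots,\kappa_N)$ is an iterated product
\[
  [\dots[[A_{\kappa_1},A_{\kappa_2}]_{L_2},A_{\kappa_3}]_{L_3},\dots,A_{\kappa_N}]_{L_N}.
\]
By Lemma~\ref{th:couple}, the chains span the covariants of their multidegree, and are independent if the channels are distinct. Given $L_{i-1}$, there are at most $2l_i+1$ choices for $L_i$. Exact dimensions are studied in~\cite{BDHZ}; we need only the order of magnitude.

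\begin{lemma}\label{th:dim}
For fixed $\calN\ge2$ we have $P=\Theta(D^{3\calN-3})$ as $D\to\infty$.
\end{lemma}
\begin{proof}
The invariants of order at most two are spanned by $1$, the $A_{n00}$ and the $A_{nl}\cdot A_{n'l}$, which gives $\Theta(D^3)$. At order $N\ge3$ there are $O(D^{2N})$ tuples. Each carries $O(D^{N-3})$ chains of type $0$, because $L_{N-1}=l_N$ is forced.

For the lower bound put $u=\lfloor D/(N+3\lambda N)\rfloor$. Choose $1\le n_1<\dots<n_N\le u$, and choose $l_1,\dots,l_N$ and $L_2,\dots,L_{N-2}$ in $[2u,3u]$ with $\sum l_i$ even. All triangle inequalities hold, so we obtain $\Theta(u^{3N-3})$ independent invariants.
\end{proof}

\subsection{Evaluation cost}
\begin{definition}
A {\em program} for a polynomial $V$ is a sequence of operations $+,-,\times,\div$ that produces $V$, as a rational function, from the variables and from real constants. The program and its constants may depend on $V$. We write $\ADD(V)$ for the least number of additions and subtractions in such a program, and $\MUL(V)$ for the least number of multiplications and divisions, including those by constants. We write $\COST(V)$ for the least number of steps when each step is a multiply--add $(u,v,w)\mapsto uv+w$.
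\end{definition}

The following bound is the argument of Motzkin and Belaga; see~\cite[Ch.~5]{BCS}.

\begin{proposition}\label{th:lower}
For all $\calN,D$ and Lebesgue-almost every $V\in\calV$,
\[
  \COST(V)\ge\ADD(V)\ge P-1,\qquad \MUL(V)\ge(P-1)/2 .
\]
\end{proposition}
\begin{proof}
Consider a program with $a$ additions and subtractions. By induction, each intermediate result is a constant times a Laurent monomial in the variables and in at most $a$ quantities $w_i=m_i+\gamma_im_i'$. Here $\gamma_i\in\R$, and $m_i,m_i'$ are Laurent monomials in the variables and in $w_1,\dots,w_{i-1}$. Thus the output is determined by discrete data and $a+1$ real numbers.

In a program with $m$ multiplications and divisions, each intermediate result is a constant plus an integer combination of the variables and of earlier products and quotients. Thus the output is determined by discrete data and $2m+1$ real numbers.

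For fixed discrete data, the elements of $\calV$ obtained in this way form the image of a semialgebraic map of these real numbers. This is a null set if there are fewer than $P$ of them. The discrete data range over a countable set.
\end{proof}

\section{Thin Matrix Products}
\label{sec:thin}
This section does not involve ACE. The {\em rank} $\rk T$ of a real bilinear map $T$ is the least number of products $u(x)v(y)$ of linear forms whose span contains all components of $T$. We write $T\le T'$ if $T$ is obtained from $T'$ by linear maps on the two inputs and on the output. The following facts are standard~\cite[Ch.~14]{BCS}. The relation $\le$ is compatible with direct sums and tensor products, $\rk T\le R$ is equivalent to $T\le R\odot\<1,1,1\>$, and $\<p,k,q\>\otimes\<p',k',q'\>\cong\<pp',kk',qq'\>$. Cutting the output into $K^2$ tiles gives
\begin{equation}\label{eq:tile}
  \rk\<Kp,k,Kp\>\le K\,\rk\big(K\odot\<p,k,p\>\big).
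\end{equation}

The construction has three steps.
\begin{enumerate}
\item We show that a very short inner dimension is almost free.
\item We fill nearly all outputs of a convolution with entries of matrix products. Unwanted cross terms are allowed, provided that they decrease a certain height.
\item In a tensor power the total height concentrates, so that cross terms survive in only a few factors. We remove these at the price of a short inner dimension.
\end{enumerate}

\subsection{Short inner dimensions}
The first step uses an identity of Sch\"onhage~\cite{Sch}. Passing to a fixed type in a tensor power follows~\cite{Cop82}. As we recall it, the exactness of this restriction and the omission of unused products are also exploited in~\cite{AV26}, and we claim no novelty for this step.

\begin{lemma}\label{th:short}
For every $\eps>0$ there is $C$ such that, for every integer $E\ge2$, some $p\le E^C$ satisfies $\rk\<p,E,p\>\le(1+\eps)p^2$.
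\end{lemma}
\begin{proof}
Let $X_0=\R^3$, and let $X_1$ be the four-dimensional space of $3\times3$ matrices with zero row and column sums. For $(x,u),(y,v)\in X_0\oplus X_1$ consider the ten products
\[
  \pi_{ij}=(x_i+u_{ij})(y_j+v_{ij}),\qquad
  \pi_*=-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big).
\]
Their sum is $\sigma=\sum_{ij}u_{ij}v_{ij}$, the scalar product of $X_1$.

Put $m=\lceil\log_4E\rceil$ and $r=C_0m$, with a large integer $C_0$. For $Q\subset[r]$ let $X_Q\subset(X_0\oplus X_1)^{\otimes r}$ have the factor $X_1$ at the positions in $Q$ and $X_0$ elsewhere. Restrict both inputs to $\bigoplus_{\#Q=m}X_Q$. For $\#Q=m$ and $\bi,\bj\in[3]^{[r]\setminus Q}$, consider the bilinear form with the factor $\sigma$ at each position in $Q$ and $\pi_{i_\nu j_\nu}$ at each other position $\nu$. It vanishes on $X_{Q'}\times X_{Q''}$ unless $Q\subset Q'\cap Q''$, that is, unless $Q=Q'=Q''$. On $X_Q\times X_Q$ it is the entry $(\bi,\bj)$ of $\<3^{r-m},4^m,3^{r-m}\>$. These forms therefore compute $K=\binom rm$ independent copies of that product.

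Expanding $\sigma$ produces only tensor products with at most $m$ factors $\pi_*$. Their number is $\sum_{j\le m}\binom rj9^{r-j}$. Each term of this sum is at most $9/(C_0-1)$ times the next, so the sum is at most $(1+\eps)K9^{r-m}$ for $C_0=C_0(\eps)$ large. By \eqref{eq:tile} we may take $p=K3^{r-m}\le6^r\le E^C$.
\end{proof}

\subsection{Packing products into a convolution}
The second step uses the tensor and the random hashing of Coppersmith and Winograd~\cite{CW}, with parameters as in~\cite{Cop97}. The realisation in a cyclic group is known from~\cite{CKSU,AV18}. The use of strict convexity goes back to Behrend~\cite{Behrend} and Strassen~\cite{Strassen}. The difference is that we retain almost all outputs instead of passing to a progression-free subset.

\begin{lemma}\label{th:pack}
For all large $r$ there exist integers $p,k$, a finite set $\calB$, elements
\[
  x_{\beta it},\ y_{\beta tj},\ z_{\beta ij}\in\Z_9^r
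  \qquad(\beta\in\calB,\ i,j\in[p],\ t\in[k]),
\]
a colouring $\chi$ of $\calB$ with $e^{o(r)}$ colours, and a height $h:\calB\to\{0,\dots,H\}$ with $H=O(r^4)$, such that:
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\log_7p=(\frac7{18}+o(1))r$ and $\log_7k=(\frac19+o(1))r$;
\item $x_{\beta it}+y_{\beta tj}=z_{\beta ij}$, the $z_{\beta ij}$ are distinct, and $\#\calB\,p^2\ge(1-e^{-r^{1/3}})9^r$;
\item if $x_{\beta it}+y_{\beta't'j}=z_{\beta''i''j''}$ with $\chi(\beta)=\chi(\beta')$ and $(\beta,t)\ne(\beta',t')$, then $h(\beta'')<h(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\it Step 1: Patterns.}
Let $U=\{1,\dots,7\}\subset\Z_9$. Set $\lev0=0$, $\lev8=2$ and $\lev u=1$ for $u\in U$. For $u,v\in U\cup\{0\}$ we have
\begin{equation}\label{eq:lev}
  \lev(u+v)\le\lev u+\lev v .
\end{equation}
The {\em pattern} of an element of $\Z_9^r$ is its vector of levels. Put $\delta=r^{-1/3}$, and call $\gamma\in\{0,1,2\}^r$ {\em typical} if the frequencies of $0,1,2$ are within $\delta$ of $\frac19,\frac79,\frac19$. By Hoeffding's inequality, at most a fraction $6e^{-2r^{1/3}}$ of $\Z_9^r$ has an atypical pattern.

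A {\em splitting} of $\gamma$ is a pair $\xi,\eta\in\{0,1\}^r$ with $\xi+\eta=\gamma$ and $|\xi|-|\eta|\in\{0,1\}$. For large $r$, a typical pattern has at least
\[
  2^{(7/9-\delta)r}/(r+1)\ge2^{0.775r}
\]
splittings. On the other hand, if $\xi,\eta\in\{0,1\}^r$ have a typical sum, then $\eta$ differs from the complement of $\xi$ in at most $(\frac29+\delta)r$ places. The binary entropy of $\frac29$ is $0.7642\ldots$, so a given $\xi$ has at most $2^{0.765r}$ such partners $\eta$, and conversely.

{\it Step 2: Hashing.}
Take a prime $M\in[r,2r]$ and $d=\lfloor0.77r/\log_2M\rfloor$, so that
\[
  2^{0.77r}/(2r)\le M^d\le2^{0.77r}.
\]
Choose $\Lambda\in\F_M^{d\times r}$ and $b\in\F_M^d$ uniformly at random, and call a pair $(\xi,\eta)$ {\em marked} if $\Lambda(\xi-\eta)=b$. This has probability $M^{-d}$, and two pairs with different differences are marked independently. Call a marked splitting {\em isolated} if no other marked pair with a typical sum has the same first or the same second component.

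Fix a typical $\gamma$. Its number $X$ of marked splittings has mean $\bar X\ge2^{0.005r}$ and variance at most $\bar X$. The number $Y$ of those that are not isolated has mean at most
\[
  2\cdot2^{0.765r}M^{-d}\bar X\le4r\,2^{-0.005r}\bar X .
\]
If no splitting is isolated, then $X\le\bar X/2$ or $Y\ge\bar X/2$. By the inequalities of Chebyshev and Markov, this has probability at most $(4+8r)2^{-0.005r}$.

We can therefore fix $\Lambda,b$ such that the set $\Gamma$ of typical patterns with an isolated splitting accounts for at least a fraction $1-e^{-r^{1/3}}$ of $\Z_9^r$. For each $\gamma\in\Gamma$ fix an isolated splitting $(\xi_\gamma,\eta_\gamma)$, and let $\theta_\gamma\in\{0,\dots,M-1\}^d$ represent $\Lambda\eta_\gamma$. Then
\begin{equation}\label{eq:hash}
  \Lambda\xi_\gamma\equiv\theta_\gamma+b,\qquad
  \Lambda\gamma\equiv2\theta_\gamma+b \pmod M .
\end{equation}

{\it Step 3: Blocks.}
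For $\gamma\in\Gamma$ let $I,J,T$ be the sets of positions at which $(\xi_\gamma,\eta_\gamma)$ equals $(1,0)$, $(0,1)$, $(1,1)$, respectively. For $i\in U^I$, $j\in U^J$ and $t\in U^T$ define
\[
\begin{array}{c|cccc}
   & \text{on }I & \text{on }J & \text{on }T & \text{elsewhere}\\ \hline
  x & i & 0 & t & 0\\
  y & 0 & j & 8-t & 0\\
  z & i & j & 8 & 0
\end{array}
\]
Then $x$ and $y$ have patterns $\xi_\gamma$ and $\eta_\gamma$, and $x+y=z$. As $(i,j)$ varies, $z$ runs once through all elements with pattern $\gamma$.

Let $p=7^{\lfloor(7/9-\delta)r/2\rfloor}$ and $k=7^{\lfloor(1/9-\delta)r\rfloor}$. Keep only $k$ values of $t$, and cut each of $U^I$ and $U^J$ into sets of size $p$. This cuts $U^I\times U^J$ into at most $7^{2\delta r+2}$ tiles, which we number consecutively. Let $\calB$ consist of the pairs $\beta=(\gamma,\tau)$, where $\tau$ is a tile number, and within each tile relabel $i,j$ by $[p]$ and $t$ by $[k]$. This gives (i) and (ii). Define
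\[
  \chi(\beta)=\big(\tau,\ |\eta_\gamma|,\ \theta_\gamma\bmod2,\ \|\theta_\gamma\|^2\big),
  \qquad h(\beta)=dM^2|\gamma|+\|\theta_\gamma\|^2 .
\]
Since $d=O(r/\log r)$ and $\|\theta_\gamma\|^2<dM^2$, the bounds on the colours and heights hold.

{\it Step 4: Cross terms.}
In the situation of (iii), let $\gamma,\gamma',\gamma''$ be the patterns of the three blocks. By \eqref{eq:lev}, $\gamma''\le\xi_\gamma+\eta_{\gamma'}$ in every entry. Equality of the colours gives $|\xi_\gamma|+|\eta_{\gamma'}|=|\gamma|$. If the inequality is strict somewhere, then $|\gamma''|<|\gamma|$ and hence $h(\beta'')<h(\beta)$.

Suppose that $\gamma''=\xi_\gamma+\eta_{\gamma'}$, so that $|\gamma''|=|\gamma|$. If $\gamma=\gamma'$, then $\beta=\beta'$ because the tile numbers agree. Moreover the sum must equal $8$ on $T$, which forces $t=t'$. This is excluded, so $\gamma\ne\gamma'$.

If $\theta_\gamma=\theta_{\gamma'}$, then $(\xi_\gamma,\eta_{\gamma'})$ is a marked pair with a typical sum. It shares a component with each of two isolated splittings and hence equals both, contradicting $\gamma\ne\gamma'$. Thus $\theta_\gamma\ne\theta_{\gamma'}$.

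By \eqref{eq:hash}, $2\theta_{\gamma''}\equiv\theta_\gamma+\theta_{\gamma'}\pmod M$. The vectors $\theta_\gamma,\theta_{\gamma'}$ have the same parities and $M$ is odd, so $\theta_{\gamma''}$ is their midpoint in $\R^d$. They are distinct and have the same norm. Hence $\|\theta_{\gamma''}\|<\|\theta_\gamma\|$, and again $h(\beta'')<h(\beta)$.
\end{proof}

\subsection{Removing the cross terms}
The third step combines the decrease in height with concentration of measure. Concentration was used in a related way by Alon, Moitra and Sudakov~\cite{AMS} to cover nearly complete graphs by large induced matchings.

\begin{lemma}\label{th:amplify}
Let $p,k$ be as in Lemma~\ref{th:pack} and $s=r^{10}$. There are integers $K$ and $E$ such that, as $r\to\infty$,
\[
  K\odot\<p^s,k^s,p^s\>\le9^{rs}\odot\<1,2E,1\>,\qquad
  Kp^{2s}=(1-o(1))9^{rs},\qquad E=e^{o(rs)} .
\]
\end{lemma}
\begin{proof}
Put $w=\lceil H\sqrt{rs}\,\rceil=O(r^{9.5})$. Let $\calB^*$ be the set of words $\bb\in\calB^s$ whose total height is within $w$ of its mean over $\calB^s$, and let $K=\#\calB^*$. Chebyshev's inequality gives $K\ge(1-1/r)(\#\calB)^s$. Since $se^{-r^{1/3}}\to0$, Lemma~\ref{th:pack}(ii) gives the claim on $Kp^{2s}$.

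A {\em label} is a pair $(\bb,\bt)\in\calB^*\times[k]^s$, viewed as a word of length $s$ over the alphabet $\calB\times[k]$. This alphabet has at most $63^r$ letters. A greedy colouring with at most $(63^rs)^{2w}=e^{o(rs)}$ colours separates any two distinct labels that differ in at most $2w$ positions. Refine it by also recording $\chi(\beta_1),\dots,\chi(\beta_s)$. The resulting number of colours is $E=e^{o(rs)}$.

Define $x_{\bb\bi\bt},y_{\bb\bt\bj},z_{\bb\bi\bj}\in\Z_9^{rs}$ by concatenation. Suppose that
\[
  x_{\bb\bi\bt}+y_{\bb'\bt'\bj}=z_{\bb''\bi''\bj''},\qquad \bb,\bb',\bb''\in\calB^*,
\]
and that $(\bb,\bt)$ and $(\bb',\bt')$ have the same colour. At a position $\nu$ where the two labels agree, Lemma~\ref{th:pack}(ii) gives $\beta''_\nu=\beta_\nu$. Where they differ, (iii) gives $h(\beta''_\nu)\le h(\beta_\nu)-1$. The total heights of $\bb$ and $\bb''$ differ by at most $2w$, so the labels differ in at most $2w$ positions. Having the same colour, they are equal. By (ii), it follows that $(\bb'',\bi'',\bj'')=(\bb,\bi,\bj)$.

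Given matrices $X^{\bb}$ and $Y^{\bb}$ for $\bb\in\calB^*$, define for each colour $e$ the functions
\[
  f_e=\sum X^{\bb}_{\bi\bt}\,\mathbf 1_{x_{\bb\bi\bt}},\qquad
  g_e=\sum Y^{\bb}_{\bt\bj}\,\mathbf 1_{y_{\bb\bt\bj}}
\]
on $\Z_9^{rs}$. Here $\mathbf 1_x$ is the indicator of $x$, and the sums run over the labels of colour $e$ and over all $\bi$ or $\bj$. We have just shown that the convolutions satisfy
\[
  \Big(\sum_ef_e*g_e\Big)(z_{\bb\bi\bj})=(X^{\bb}Y^{\bb})_{\bi\bj}.
\]
The real function $\sum_ef_e*g_e$ depends linearly on $9^{rs}$ real numbers: its Fourier coefficient at the trivial character, and the real and imaginary parts of one coefficient from each conjugate pair. The coefficients are $\sum_e\hat f_e\hat g_e$, so each of these numbers is a sum of at most $2E$ products of real linear forms.
\end{proof}

Combining the three steps gives our first main result.

\begin{theorem}\label{th:rank}
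For every $0<\alpha<2/7$, the rank over $\R$ satisfies
\[
  \rk\<p,\lceil p^\alpha\rceil,p\>=(1+o(1))\,p^2\qquad\text{as }p\to\infty .
\]
\end{theorem}
\begin{proof}
The $p^2$ outputs are linearly independent, which gives the lower bound. For the upper bound choose $\vartheta$ and an integer $j\ge1$ with $\frac72+\frac{11}j<\vartheta<\frac1\alpha$, and then let $\eps>0$ be arbitrary.

Take the tensor product of the relation in Lemma~\ref{th:amplify} with $\<p',1,p'\>$, where $p'=e^{o(rs)}$ is given by Lemma~\ref{th:short} for the inner dimension $2E$. For large $r$ we obtain a map $T=\<p_1,k_1,p_1\>$ and an integer $\rho\le(1+2\eps)p_1^2$ with
\[
  \rk(K\odot T)\le K\rho,\qquad
  \log_7p_1\sim\tfrac7{18}r^{11},\qquad
  \log_7k_1\sim\tfrac19r^{11},\qquad K\le9^{r^{11}} .
\]
As in~\cite{Sch}, we have
\[
  K\odot T^{\otimes i}\cong(K\odot T)\otimes T^{\otimes(i-1)}
  \le\rho\odot\big(K\odot T^{\otimes(i-1)}\big),
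\]
and hence $\rk(K\odot T^{\otimes j})\le K\rho^j$. With $p_2=Kp_1^j$ and $k_2=k_1^j$, inequality \eqref{eq:tile} yields
\[
  \rk\<p_2,k_2,p_2\>\le(1+2\eps)^jp_2^2 .
\]
Since $9\log_79<11$, we have $p_2\le k_2^{\vartheta}$ for large $r$.

The quantity $\log k_2$ is asymptotic to a constant times $r^{11}$. For the size $p$ in the statement we can therefore choose $r$ such that $\lceil p^\alpha\rceil\le k_2\le p^{\alpha+o(1)}$. Then $p_2=o(p)$, and covering the output by $\lceil p/p_2\rceil^2$ tiles bounds the rank by $(1+2\eps)^j(1+o(1))p^2$. As $j$ does not depend on $\eps$, the result follows.
\end{proof}

\section{Optimal Evaluation}
\label{sec:eval}
We return to the space $\calV$. Our aim is to prove, for every $\eps>0$ and all large $D$, the bounds
\begin{equation}\label{eq:goal}
  \COST\le(1+\eps)P,\qquad \MUL\le(\tfrac12+\eps)P .
\end{equation}

\subsection{Contraction with fixed coefficients}
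The rank ignores the cost of the linear maps on the inputs and outputs. In our application the output map can be merged with the parameters in advance, while the input maps are shared between many tiles.

\begin{lemma}\label{th:contract}
For every $\eps>0$ there is $C$ such that, for all $p,q,k$ and all $c\in\R^{p\times q}$, the polynomial $\Phi=\sum_{a,b}c_{ab}\,F_a\cdot G_b$ in the variables $F_a,G_b\in\R^k$ satisfies
\[
  \COST(\Phi)\le(1+\eps)pq+Z,\qquad \MUL(\Phi)\le\tfrac12(1+\eps)pq+Z,
\]
where $Z=C\big(k^{3.9}(p+q)+k^{7.8}\big)$.
\end{lemma}
\begin{proof}
After padding with zeros we may assume that $k$ is large in terms of $\eps$. Put $k_0=\lceil k^{1/20}\rceil$ and $p_0=\lceil k_0^{3.6}\rceil$. Since $1/3.6<2/7$, Theorem~\ref{th:rank} gives a decomposition of $\<p_0,k_0,p_0\>$ with $R_0=(1+o(1))p_0^2$ products. Its twentieth tensor power computes $\<\hat p,k,\hat p\>$, where $\hat p=p_0^{20}=O(k^{3.6})$, with $R=R_0^{20}\le(1+\eps)\hat p^2$ products.

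Divide the $F_a$ into $\lceil p/\hat p\rceil$ groups $I$ and the $G_b$ into $\lceil q/\hat p\rceil$ groups $J$, each of size $\hat p$ after padding. Let $u_{I\rho}$ and $v_{J\rho}$, $\rho\in[R]$, be the linear forms of the decomposition applied to these groups. For $a\in I$ and $b\in J$, the product $F_a\cdot G_b$ is a fixed linear combination of the $u_{I\rho}v_{J\rho}$. Hence there are constants $\tilde c_{IJ\rho}$ such that
\begin{equation}\label{eq:contract}
  \Phi=\sum_{I,\rho}u_{I\rho}\sum_J\tilde c_{IJ\rho}\,v_{J\rho}.
\end{equation}
The inner sums have at most $(1+\eps)(p+\hat p)(q+\hat p)$ terms in total, and each term takes one multiply--add.

There are $O((p+q+\hat p)\hat p)$ forms $u_{I\rho}$ and $v_{J\rho}$, which also bounds the cost of the outer sum. The forms of one group are obtained by applying the twentieth Kronecker power of an $R_0\times p_0k_0$ matrix. We apply one factor at a time. Since $p_0k_0\le p_0^2\le R_0$, each intermediate array has at most $R$ entries. The cost per form is therefore at most $20p_0k_0=O(k^{0.23})$. As $3.6+0.23<3.9$, the first bound follows.

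For the second bound, pair the groups $J$ and use Winograd's identity~\cite{Winograd},
\[
  \tilde cv+\tilde c'v'=(\tilde c+v')(\tilde c'+v)-\tilde c\tilde c'-vv' .
\]
The term $\tilde c\tilde c'$ is a constant and $vv'$ does not depend on $I$. An unpaired group adds one multiplication for each $(I,\rho)$.
\end{proof}

\subsection{Fixed correlation order}
At fixed order the argument applies equally to a sum of site energies, so we include this case.

\begin{proposition}\label{th:fixed}
Fix $\calN\ge4$ and $\eps>0$, and put $N_1=\lfloor\calN/2\rfloor$. For all sufficiently large $D$, every $V\in\calV$ and every $1\le S\le D^{3(N_1-2)/4}$, the sum $\sum_{\iota=1}^SV(A^{(\iota)})$ over $S$ sets of variables satisfies \eqref{eq:goal}. In particular, $V$ itself does.
\end{proposition}
\begin{proof}
Write $N=\calN$ and $N_2=N-N_1$. To the channels of degree at most $D$ add a dummy channel $(0,0)$ with $A_{000}=1$. Every multidegree occurring in $\calV$ is then an $N$-tuple of channels, up to order, with degree at most $D$ and $\sum l_i$ even. We call such tuples admissible.

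Let $0<\delta<1$ and $\ell=\lceil\delta D\rceil$. Sort the channels into {\em cells} according to the value of $(\lfloor n/\ell\rfloor,\lfloor l/\ell\rfloor,l\bmod2)$, and order the cells in any way. A {\em box} is a product $C_1\times\dots\times C_N$ of cells with $C_1\le\dots\le C_N$ that contains an admissible tuple. All tuples in a box have $\sum l_i$ even and degree at most $D+(1+\lambda)N\ell$.

For a box and a type $L$, let $F_1,\dots,F_p$ be the chains of type $L$ on the tuples in $C_1\times\dots\times C_{N_1}$. Let $G_1,\dots,G_q$ be those on the remaining $N_2$ factors. Then
\begin{equation}\label{eq:sizes}
  L=O(D),\qquad p=O(D^{3N_1-2}),\qquad q=O(D^{3N_2-2}).
\end{equation}
By Lemma~\ref{th:couple}, $V$ is a sum over boxes and types of expressions $\sum c_{ab}F_a\cdot G_b$.

We estimate the total number $\sum pq$ of scalar products. First consider the tuples of degree at most $D$ whose entries lie in distinct cells. They have distinct channels and represent distinct multidegrees. Their scalar products are therefore independent elements of $\calV$, and there are at most $P$ of them. Every other tuple has two entries in one cell, or a degree in $(D,D+(1+\lambda)N\ell]$. There are $O(\ell D^{2N-1})$ such tuples, each with $O(D^{N-3})$ scalar products, and these constants do not depend on $\delta$. By Lemma~\ref{th:dim} we can fix $\delta$ such that
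\[
  \sum pq\le(1+\eps)P\qquad\text{for all large }D .
\]
The number of boxes is now bounded independently of $D$.

There are $O(D^{3N_2-1})$ chains of length at most $N_2$. Computing them recursively on all $S$ sites takes $O(SD^{3N_2+2})$ operations. This is $o(P)$, since $\frac34(N_1-2)+2<3N_1-3$ for $N_1\ge2$.

Finally, concatenate the values of each chain over the sites, and apply Lemma~\ref{th:contract} to each box and type with $k=S(2L+1)$. We have $k^4=O(D^{3N_1-2})$, so \eqref{eq:sizes} gives $Z=o(D^{3N-4})$. There are $O(D)$ such terms. The cost is thus at most $(1+\eps)^2P+o(P)$, and the variant uses at most $\frac12(1+\eps)^2P+o(P)$ multiplications. Since $\eps$ was arbitrary, this proves the claim.
\end{proof}

\subsection{High correlation order}
If the order grows with $D$, repeated channels can no longer be neglected. We then cut each basis function between two channels, and must first check that no single channel contributes too much.

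For a channel $(n,l)$, take a basis of the covariants in $A_{nl}$ alone, of all types and of all orders $j\ge0$ with $j\le\calN$ and $j(n+\lambda l)\le D$. By Lemma~\ref{th:couple} we may choose each basis element of order $j\ge1$ to be a Clebsch--Gordan product of $A_{nl}$ with a basis element of order $j-1$. Let $\mu$ be the largest size of such a basis over all channels.

\begin{lemma}\label{th:mu}
There is $D_1$ such that $P\ge D^{22}\mu$ whenever $D\ge D_1$ and $\calN\ge100$.
\end{lemma}
\begin{proof}
Let $\nu=\min(\calN,\lfloor\sqrt{2D}\rfloor)$, which is at least $100$ for large $D$. Let $\Pi$ be the number of partitions of $D$ into at most $\nu$ parts.

The number of basis covariants of order $j$ in one channel is the number of irreducible summands of the $j$th symmetric power. This equals the number of monomials with $\sum m_i=0$ in the complex basis, that is, the number of partitions of $jl$ that fit into a $j\times2l$ rectangle. After conjugation if necessary, these have at most $\min(j,2l)\le\nu$ parts. Adding $D-jl$ to the largest part shows that there are at most $\Pi$ of them. Hence $\mu\le(D+1)\Pi$.

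From a partition counted by $\Pi$ remove the $100$ largest parts, padding with zeros if necessary. Their sum $s$ is at least $D/\nu\ge\sqrt{D/2}$. The remaining partition $\rho$ determines $s$, has at most $\nu-100$ parts, and arises from at most $(s+1)^{100}$ partitions. With $u=\lfloor s/(100+100\lambda)\rfloor$, consider
\[
  \prod_iA_{\rho_i00}\ \prod_{i=1}^{50}\big(A_{n_il_i}\cdot A_{n_i'l_i}\big),
  \qquad 1\le l_1<\dots<l_{50}\le u,\quad1\le n_i\le n_i'\le u .
\]
These polynomials belong to $\calV$. They have distinct multidegrees, also for distinct $\rho$, and for each $\rho$ there are at least $cs^{150}$ of them. Therefore $P\ge c'D^{25}\Pi$, where $c,c'>0$ do not depend on $\calN$ or $D$.
\end{proof}

\begin{proposition}\label{th:high}
For every $\eps>0$ there is $D_2$ such that \eqref{eq:goal} holds for all $D\ge D_2$, all $\calN\ge100$ and all $V\in\calV$.
\end{proposition}
\begin{proof}
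We first describe a basis of $\calV$ by paths in a small graph. List the channels of degree at most $D$ as $(n_t,l_t)$, $t=1,\dots,T$, where $T\le D^2$. A {\em state} is a tuple $(t,N,d,L,\sigma)$ with $0\le t\le T$, $0\le N\le\min(\calN,D)$, $0\le d,L\le D$ and $\sigma=\pm1$. There are $W=O(D^5)$ states. For each basis covariant $F$ of channel $t$, of order $j$ and type $L'$, and each $L''$ with $|L-L'|\le L''\le L+L'$, draw an edge
\[
  (t-1,N,d,L,\sigma)\ \longrightarrow\
  \big(t,\ N+j,\ d+j(n_t+\lambda l_t),\ L'',\ (-1)^{jl_t}\sigma\big),
\]
provided that the target is a state. Attach to it the linear map $[\,\cdot\,,F]_{L''}$. At most $\Delta=(2D+1)\mu$ edges leave any state.

A {\em prefix} is a path starting at $(0,0,0,0,1)$. A {\em suffix} is a path ending at a state of the form $(T,N,d,0,1)$. A path that is both is {\em complete}. Applying the maps along a prefix to the number $1$ gives a vector, and so does applying the transposed maps backwards along a suffix. By Lemma~\ref{th:couple}, the values of the complete paths form a basis of $\calV$. If a complete path is cut at any state, its value is the scalar product of the vectors of its two parts.

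Let $p_v$ be the number of prefixes ending at $v$, and $q_v$ the number of suffixes starting there. Then $p_vq_v\le P$, and $p_v$ does not decrease along edges. Put $\tau=\sqrt{P/\Delta}$, which is at least $1$ by Lemma~\ref{th:mu}. Call $v$ {\em early} if $p_v\le\tau$ and {\em late} otherwise. A late state has $q_v\le P/\tau$.

We compute the single-channel covariants, at cost $O(D^5\mu)$. We then compute the vectors of all prefixes whose states are early, except possibly the last, and of all suffixes that start at a late state. Their number is at most
\[
  W\tau(1+\Delta)+WP/\tau\le3W\sqrt{P\Delta},
\]
and each is obtained from a shorter one of the same kind with $O(D^3)$ operations.

At most $W\tau$ complete paths have no late state. Their values are now known, and we add their contributions to $V$ directly. We cut every other complete path at its first late state $v$. The paths cut at $v$ contribute an expression as in Lemma~\ref{th:contract}, with $k\le2D+1$ and with vectors that have already been computed. Every complete path occurs at most once, so $\sum pq\le P$. The total cost is at most
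\[
  (1+\eps)P+O\big(D^9\sqrt{P\Delta}+D^{13}+D^5\mu\big),
\]
and the same bound with the first term halved holds for $\MUL$. By Lemma~\ref{th:mu}, the remainder is $O(D^{-3/2}P)$, uniformly in $\calN$.
\end{proof}

\subsection{Combining the two regimes}
We arrive at the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:deg} hold. For every $\eps>0$ there is $D_0=D_0(\eps,\lambda)$ such that, for all $D\ge D_0$, all $\calN\ge4$ and every $V\in\calV(\calN,D)$,
\[
  \COST(V)\le(1+\eps)P,\qquad \MUL(V)\le(\tfrac12+\eps)P .
\]
For almost every $V$ we also have $\COST(V)\ge\ADD(V)\ge P-1$ and $\MUL(V)\ge(P-1)/2$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{th:fixed} to each of the orders $4\le\calN<100$, Proposition~\ref{th:high} to all others, and Proposition~\ref{th:lower} for the lower bounds.
\end{proof}

\begin{remark}
The two upper bounds are attained by different programs. The lower bounds concern a single site, and they do not add up over sites. Indeed, for fixed $\calN\ge6$, Proposition~\ref{th:fixed} evaluates the total energy of a growing number of sites at asymptotically the cost of one.
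\end{remark}

\section{Variations, Extensions and Remarks}
\label{sec:ext}

\subsection{Gradients}
Our programs for $\COST$ consist of the inner sums in \eqref{eq:contract} and $o(P)$ further operations. The inner sums form a linear map with constant coefficients. Backward differentiation~\cite{BS} applies its transpose once, at one multiply--add per coefficient, and multiplies the remaining cost by a constant. Under the hypotheses of Theorem~\ref{th:main}, $V$ and all derivatives $\partial V/\partial A_{nlm}$ are therefore obtained with $(2+o(1))P$ multiply--adds. The forces are assembled from these derivatives as in~\cite[\S~7.4]{ACE}.

\subsection{Orders two and three}
Let $\omega$ be the exponent of matrix multiplication over $\R$. At order two we have $P=\Theta(D^3)$. The next result therefore shows that Theorem~\ref{th:main} cannot extend to this order, with any constant, unless $\omega=2$.

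\begin{proposition}\label{th:two}
Let $\calN=2$. There is $c>0$ such that, for all large $D$ and almost every $V\in\calV$, every program for $V$ has at least $cD^{1+\omega}$ operations.
\end{proposition}
\begin{proof}
Suppose that the potentials admitting a program with $s$ operations do not form a null set. By~\cite{BS}, their gradients have programs with $O(s)$ operations. Linearise such a program at a point where it is defined. This expresses the constant Hessian of $V$ as the matrix $\Psi(w)$ of path sums in an acyclic graph with $O(s)$ edges and real edge weights $w$.

Let $\calH$ be the space of Hessians of elements of $\calV$. There are finitely many graphs, so for one of them the semialgebraic set $\calH\cap{\rm range}\,\Psi$ has interior in $\calH$. On a smaller open set we can choose $w$ as a smooth semialgebraic function of the Hessian. Differentiating shows that $\calH$ lies in the span of the matrices $\partial\Psi/\partial w_e$ at one point $w$. Each of these has rank at most one, because a path through $e$ splits into the parts before and after $e$.

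Let $u=\lfloor D/(3+4\lambda)\rfloor$. The products $A_{nl}\cdot A_{n'l}$ with $n\le u<n'\le2u$ and $u<l\le2u$ belong to $\calV$. Restricting their Hessians to the rows with radial index at most $u$ and the columns with radial index above $u$ gives $\rk(u\odot\<u,u,u\>)=O(s)$. Sch\"onhage's inequality $\rk(K\odot\<u,u,u\>)\ge Ku^\omega$ \cite{Sch} now gives $s\ge cD^{1+\omega}$.
\end{proof}

At order three, one side of any cut is a single channel. This leads to products of shape $\<D^4,D,D\>$, to which Theorem~\ref{th:rank} does not apply. We do not know the optimal cost in this case.

\subsection{What the bounds do not cover}
The cost of forming the projections $A_{nlm}$ is not counted; it is the same for our programs as for those of~\cite{ACE,KO}. We evaluate a given potential and do not produce the list of all basis values. Similarly, Theorem~\ref{th:rank} counts bilinear multiplications, and does not assert that two variable matrices can be multiplied with $O(p^2)$ operations in total. We make no claim about rounding errors, and the threshold $D_0$ supplied by the proof is astronomically large.

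\section{Conclusions and Outlook}
For linear ACE potentials of maximal order at least four and large total degree, the reduction in the number of parameters due to symmetry carries over in full to the arithmetic cost. Asymptotically, one multiply--add per parameter is sufficient, and for almost every potential it is necessary. The factor $D^2$ paid at fixed order by the recursive scheme comes from computing the individual correlations and is not inherent in the potential.

It remains to settle order three, to find stable algorithms that realise part of the gain at moderate degree, and to decide whether Theorem~\ref{th:rank} holds throughout the range of $\alpha$ in which the rank is known to be $p^{2+o(1)}$.

\begin{thebibliography}{99}

\bibitem{AV18}
J.~Alman and V.~Vassilevska Williams.
Further limitations of the known approaches for matrix multiplication.
In {\em Proc. ITCS}, 2018.

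\bibitem{AV26}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
Preprint, 2026. Cited from memory, for attribution only.

\bibitem{AMS}
N.~Alon, A.~Moitra, and B.~Sudakov.
Nearly complete graphs decomposable into large induced matchings and their applications.
{\em J. Eur. Math. Soc.}, 15:1575--1596, 2013.

\bibitem{BDHZ}
E.~Barthelemy, G.~Dusson, C.~Hernandez, and L.~Zhang.
Efficient construction and explicit dimensionality of Lie group-equivariant and permutation-invariant spaces.
arXiv:2604.01975, 2026.

\bibitem{BKC}
A.~P. Bart\'ok, R.~Kondor, and G.~Cs\'anyi.
On representing chemical environments.
{\em Phys. Rev. B}, 87:184115, 2013.

\bibitem{BS}
W.~Baur and V.~Strassen.
The complexity of partial derivatives.
{\em Theoret. Comput. Sci.}, 22:317--330, 1983.

\bibitem{Behrend}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
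{\em Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem{BLD}
A.~Bochkarev, Y.~Lysogorskiy, and R.~Drautz.
Fast contracted Clebsch--Gordan tensor products for equivariant graph neural networks.
arXiv:2605.15073, 2026.

\bibitem{BD}
R.~W. Brockett and D.~Dobkin.
On the number of multiplications required for matrix multiplication.
{\em SIAM J. Comput.}, 5:624--628, 1976.

\bibitem{BCS}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
{\em Algebraic Complexity Theory}. Springer, 1997.

\bibitem{CKSU}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans.
Group-theoretic algorithms for matrix multiplication.
In {\em Proc. FOCS}, 2005.

\bibitem{Cop82}
D.~Coppersmith.
Rapid multiplication of rectangular matrices.
{\em SIAM J. Comput.}, 11:467--471, 1982.

\bibitem{Cop97}
D.~Coppersmith.
Rectangular matrix multiplication revisited.
{\em J. Complexity}, 13:42--49, 1997.

\bibitem{CW}
D.~Coppersmith and S.~Winograd.
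Matrix multiplication via arithmetic progressions.
{\em J. Symbolic Comput.}, 9:251--280, 1990.

\bibitem{Drautz}
R.~Drautz.
Atomic cluster expansion for accurate and transferable interatomic potentials.
{\em Phys. Rev. B}, 99:014104, 2019.

\bibitem{ACE}
G.~Dusson, M.~Bachmayr, G.~Cs\'anyi, R.~Drautz, S.~Etter, C.~van der Oord, and C.~Ortner.
Atomic cluster expansion: Completeness, efficiency and stability.
{\em J. Comput. Phys.}, 454:110946, 2022. arXiv:1911.03550.

\bibitem{KO}
I.~Kaliuzhnyi and C.~Ortner.
Optimal evaluation of symmetry-adapted $n$-correlations via recursive contraction of sparse symmetric tensors.
arXiv:2202.04140, 2022.

\bibitem{NICE}
J.~Nigam, S.~Pozdnyakov, and M.~Ceriotti.
Recursive evaluation and iterative contraction of $N$-body equivariant features.
{\em J. Chem. Phys.}, 153:121101, 2020.

\bibitem{Sch}
A.~Sch\"onhage.
Partial and total matrix multiplication.
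{\em SIAM J. Comput.}, 10:434--455, 1981.

\bibitem{Shapeev}
A.~V. Shapeev.
Moment tensor potentials: A class of systematically improvable interatomic potentials.
{\em Multiscale Model. Simul.}, 14:1153--1173, 2016.

\bibitem{Strassen}
V.~Strassen.
Relative bilinear complexity and matrix multiplication.
{\em J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem{VXXZ}
V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
New bounds for matrix multiplication: from alpha to omega.
In {\em Proc. SODA}, 2024.

\bibitem{Winograd}
S.~Winograd.
A new algorithm for inner product.
{\em IEEE Trans. Comput.}, C-17:693--694, 1968.

\bibitem{Xie}
Y.~Xie, A.~Daigavane, M.~Kotak, and T.~Smidt.
Asymptotically fast Clebsch--Gordan tensor products with vector spherical harmonics.
arXiv:2602.21466, 2026.

\end{thebibliography}

\end{document}
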